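# Monotonicity Is Not Local: Tight Limits on Value Decomposition for Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Value decomposition methods for cooperative multi-agent reinforcement learning (MARL) often model the team's $Q$-function as a monotonic function of individual utilities. To scale to large teams, LOMA$Q$ replaces the single monotonic mixer by a sum of local ones. We ask what this replacement costs when the dynamics are local and the team's $Q$-function is exactly monotonic. On every bounded-degree graph, we construct such a team for which any sum of monotonic mixers with $k$ inputs has error at least proportional to the number of edges that must be cut to split the graph into blocks of size $O(k)$. Disjoint mixers match this bound when interactions have finite range or the graph has polynomial growth. It follows that local mixers can approximate all monotonic teams exactly when the graphs are hyperfinite. We also characterize exact decomposition, and show that it can require a mixer that reads the entire team, even for three-agent interactions on a line.

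## 1 Introduction

A central difficulty in cooperative MARL is that the joint action space grows exponentially with the number of agents. Value decomposition addresses it by giving each agent a scalar utility and combining the utilities with a monotonic *mixer* (Sunehag et al. 2018; Rashid et al. 2018). Agents that maximize their own utilities then maximize the estimated team value.

A single mixer trained on a global reward gives each agent little feedback. Zohar, Mannor, and Tennenholtz (2022) therefore proposed LOMA$Q$, which trains many monotonic mixers on local rewards and connects each one to a neighborhood in a graph of agents. This requires every local value to be monotonic. They show that if the team value is monotonic, the rewards can be redistributed so that the requirement holds. For the finest partition, however, their redistribution gives every agent a share of the global reward, and locality is lost.

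It is natural to expect a local repair. With finite-range interactions, one can verify that the team value is monotonic by inspecting one neighborhood at a time. With pairwise interactions a repair is known: a monotonic sum of pairwise terms is a sum of monotonic pairwise terms (Grabisch and Labreuche 2018).

Consider, however, a row of radio relays. Every two adjacent active relays earn one unit for their link, and an active relay with no active neighbor earns one unit for serving its own area. Switching a relay on never lowers the total. Start with one active relay, switch on its neighbor, and then switch off the first. The total equals one throughout. If the total is a sum of monotonic terms, each term must also stay constant throughout. Repeating the move carries the active relay anywhere in the row. A term that ignores even one relay therefore gives no value to any lone relay, so some term must read the whole team.

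In this work, we determine the size of this obstruction and how it depends on the graph. We make three contributions. We prove that the worst-case error of local monotonic mixing is governed by a graph partitioning number (Section 3). We characterize the strict monotonicity margin that restores exact decomposition, and deduce that local reward redistribution cannot suffice in general (Sections 4.1 and 4.2). Finally, we show that the weaker $Q$-Summation Maximization (QSM) identity faces no such obstruction (Section 4.3).

## 2 Preliminaries

We use the model of Zohar, Mannor, and Tennenholtz (2022). The agents are the $n$ vertices of a connected graph $G=(V,E)$ of maximum degree at most $\Delta$. We write $N^t(i)$ for the ball of radius $t$ around $i$, $N(i)=N^1(i)$, and $b_t=\max_i|N^t(i)|$. Agent $i$ has finite state and action spaces $\mathcal S_i$ and $\mathcal A_i$, and we abbreviate $x_i=(s_i,a_i)$.

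A multi-agent Markov decision process (MAMDP) on $G$ has a discount factor $\gamma\in(0,1)$, and transitions and rewards
$$P(s'|s,a)=\prod_i P_i(s_i'|s_{N(i)},a_i),\qquad r(s,a)=\sum_i r_i(s_i,a_i),\quad r_i\in[0,1].$$
We denote the action-value function of a policy $\pi$ by $Q^\pi$. Given any decomposition $r=\sum_i r_i'(s,a)$, the *partial $Q$-functions* are the action-value functions of the $r_i'$. A policy is *decentralized* if $\pi(a|s)=\prod_i\pi_i(a_i|s_i)$. A function is *$\kappa$-local* if it equals $\sum_j\varphi_j(x_{N^\kappa(j)})$ with every $\varphi_j\in[0,1]$.

### 2.1 Local Monotonic Mixing

**Definition 1.** The class $\mathcal F_k$ consists of all functions
$$g(x)=\sum_{B\subseteq V,\ |B|\le k}F_B\big((U_i(x_i))_{i\in B}\big),$$
where the utilities $U_i$ are arbitrary real functions and each mixer $F_B$ is nondecreasing in every argument. We set $\operatorname{err}_k(f)=\inf_{g\in\mathcal F_k}\|f-g\|_\infty$.

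At the two extremes, $\mathcal F_1$ is the additive class of VDN and $\mathcal F_n$ is the class given by one global monotonic mixer. A LOMA$Q$ network whose mixers have at most $k$ inputs represents a team value in $\mathcal F_k$, whatever rewards it is trained on. The definition places no limit on the number, shape, or overlap of the sets $B$.

The *monotonic decomposition assumption* of Zohar et al. (their Assumption 2), for a partition $\mathcal P$ of $V$, says that the sums of partial $Q$-functions over the blocks are nondecreasing functions of common utilities. Its weakest case, $\mathcal P=\{V\}$, says that $Q^\pi\in\mathcal F_n$.

**Definition 2.** A *$k$-partition* is a partition of $V$ into blocks of size at most $k$. It *cuts* the edges that join different blocks. We denote by $\operatorname{cut}_k(G)$ the least number of edges cut by a $k$-partition. We denote by $\operatorname{frag}_k(G)$ the least $p$ such that some random $k$-partition cuts each edge with probability at most $p$.

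A family of graphs is *hyperfinite* if $\sup_G\operatorname{cut}_k(G)/|V(G)|\to0$ as $k\to\infty$.

## 3 Value Partitions Are Optimal

In this section, we bound the error of local mixing for teams that a global mixer represents exactly. We then show that an error floor also appears in the squared loss under standard exploration. All proofs are in the appendices.

### 3.1 The Price of Local Mixing

The simplest local architecture partitions the agents, gives each block one mixer, and ignores interactions between blocks. Our main result compares it with every other architecture.

**Theorem 1.** *For every $\Delta$ and $\gamma$ there is an integer $C$ such that the following hold on every connected graph $G$ of maximum degree at most $\Delta$.*

*(a) For every MAMDP on $G$, every decentralized $\pi$ with $Q^\pi\in\mathcal F_n$, and every $k$,*
$$\operatorname{err}_k(Q^\pi)\le\sum_{t\ge0}\gamma^t\min\{n,\ b_t\operatorname{cut}_k(G)\}.$$
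*Likewise, $\operatorname{err}_k(f)\le b_\kappa\operatorname{cut}_k(G)$ for every $\kappa$-local $f\in\mathcal F_n$. Mixers on disjoint blocks achieve both bounds.*

*(b) There is a deterministic MAMDP on $G$, with two actions and at most $C$ states per agent, whose action-value function $Q$ is the same for all policies, lies in $\mathcal F_n$, and satisfies*
$$\operatorname{err}_k(Q)\ge\frac1C\operatorname{cut}_{Ck}(G)\qquad\text{for all }k\ge1.$$

The bounds match, up to constant factors in the error and in $k$, whenever $\sum_t\gamma^tb_t$ is bounded. This holds for every $\gamma$ under polynomial growth, and on all graphs when $\gamma(\Delta-1)<1$. The hard instance has an interaction range that depends only on $\Delta$, so for finite-range interactions the bounds match on every graph. The lower bound is proved at a single state. It therefore also applies when the utilities and mixers depend on the global state.

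The lower bound hides a conserved charge in the agents' actions. Raising an action can move charge between neighbors without changing the team value. We construct two random joint actions, one carrying more charge than the other. The surplus can be moved out of any set of $k$ agents, after which the better joint action lies below the worse one on that set. Every small monotonic mixer thus weakly prefers the worse one.

Let $\mathcal E_k(G)$ be the supremum of $\operatorname{err}_k(Q^\pi)$ over the MAMDPs and policies in Theorem 1(a).

**Corollary 1.** *Fix $\gamma$ and a family of connected graphs of bounded degree. Then $\sup_G\mathcal E_k(G)/|V(G)|\to0$ as $k\to\infty$ if and only if the family is hyperfinite. For $k\le n/(2C)$, the following rates hold.*

| Graph of agents | $\mathcal E_k(G)$ |
|---|---|
| Line | $\Theta(n/k)$ |
| $d$-dimensional grid with equal sides | $\Theta(n/k^{1/d})$ |
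| Bounded-degree expander | $\Theta(n)$ |

Without the monotonicity constraint, the truncation error decays exponentially in the radius of the neighborhoods (Qu, Wierman, and Li 2020). With the constraint, it decays only as the inverse of the radius on lines and grids. On expanders, mixers that each read a small constant fraction of the team have the same order of error as a constant prediction.

### 3.2 Squared Loss under Exploration

We extend the relay example to any graph. Identify $x\in\{0,1\}^V$ with its support $S$, and define
$$f_\varepsilon(S)=\#\{\text{edges of }G[S]\}+\#\{\text{isolated vertices of }G[S]\}+\varepsilon|S|.$$
The function $f_0$ is nondecreasing, since a new vertex with $d$ neighbors in $S$ creates $d$ edges and removes at most $d$ isolated vertices. For $0\le\varepsilon\le1$, the function $f_\varepsilon/(\Delta+1)$ is $1$-local.

**Proposition 1.** *There is $c=c(\Delta)>0$ with the following property. If the $x_i$ are independent Bernoulli$(p)$ variables and $0<p\le c\operatorname{cut}_k(G)/n$, then every $g\in\mathcal F_k$ satisfies*
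$$\mathbb E\,(f_0-g)^2\ge c\,p^2\operatorname{cut}_k(G)^2/n.$$

By symmetry, the same bound holds for the nondecreasing payoff $-f_0(\mathbf 1-x)$ when each agent independently deviates from its optimal action with probability $p$. On expanders, with small fixed $p$ and $k\le n/2$, the loss is $\Omega(n)$. This is a constant fraction of the variance of the payoff.

## 4 Exact Decomposition

In this section, we ask when local mixers incur no error at all.

### 4.1 Monotonicity with a Margin

We say that $f\in\mathcal F_n$ has *margin* $\varepsilon$ if its utilities can be chosen so that any change of one coordinate that strictly raises its utility raises $f$ by at least $\varepsilon$. For example, $f_\varepsilon$ has margin $\varepsilon$.

**Theorem 2.** *(a) If $f$ is $\kappa$-local with margin $\varepsilon\in(0,1]$, and $\operatorname{frag}_k(G)\le\varepsilon/(2b_\kappa^2)$, then $f\in\mathcal F_{b_\kappa k}$.*

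*(b) If $\varepsilon\ge0$ and $f_\varepsilon\in\mathcal F_k$, then $\operatorname{frag}_k(G)\le2\varepsilon$. In particular, $f_0\notin\mathcal F_{n-1}$.*

On a $d$-dimensional grid, margin $\varepsilon$ thus calls for $\Theta(\min\{n,\varepsilon^{-d}\})$ inputs per mixer in the worst case. On expanders, a small constant margin can still require more than $n/2$ inputs. In general, bounded mixers suffice for every positive margin exactly when $\sup_G\operatorname{frag}_k(G)\to0$. This condition is a known form of Property A from coarse geometry (Elek 2021).

### 4.2 Local Rewards

The obstruction remains if the mixers are unrestricted and only the rewards must be local.

**Corollary 2.** *On every $G$ there is an MAMDP that satisfies the monotonic decomposition assumption for $\{V\}$ and all policies, and has the following property. Suppose $r=\sum_ir_i'$, where each $r_i'$ depends on at most $k$ agents. If the assumption holds for these rewards, some decentralized policy, and a partition with blocks of size at most $m$, then $km\ge n/(\Delta+1)$.*

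For singleton blocks, some reward must depend on a constant fraction of the team. The global redistribution in Proposition 4 of Zohar et al. is therefore optimal in this respect, up to the factor $\Delta+1$.

### 4.3 Beyond Monotonic Decomposition

Monotonic decomposition was introduced as a sufficient condition for QSM, which asks only that the partial $Q$-functions share a maximizer. For a given policy, this weaker requirement can be met locally on every graph.

**Proposition 2.** *Let $\pi$ be decentralized, and suppose that $Q^\pi\in\mathcal F_n$ has the form $\sum_j\varphi_j(x_{N^\kappa(j)})$. Then $r=\sum_ir_i'(x_{N^{2\kappa+1}(i)})$ for some rewards whose partial $Q$-functions under $\pi$ satisfy*
$$\max_a\sum_iQ_i'(s,a)=\sum_i\max_aQ_i'(s,a)\qquad\text{for all }s.$$

The proposition applies to the hard instance of Theorem 1. The error there is caused by the monotonicity of the mixers, and is not inherent in decentralized maximization.

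## 5 Related Work

**Value Decomposition.** QTRAN (Son et al. 2019) and QPLEX (Wang et al. 2021) address team values that a global monotonic mixer cannot represent. Our lower bounds concern values that it represents exactly. Qu, Wierman, and Li (2020) study local approximation without a monotonicity constraint, and Theorem 1(a) uses their finite-propagation argument.

**Monotonic Utility Models.** The closest earlier result is that of Grabisch and Labreuche (2018). They ask whether a monotonic generalized additive model decomposes into monotonic terms, and prove that it does for discrete pairwise models. Miranda, Combarro, and Gil (2006) showed that the polytope of 3-additive capacities has vertices that are not $\{0,1\}$-valued, so three-variable monotonic terms do not suffice for cubic functions. On a line, $f_0$ is cubic, and Theorem 2 shows that even terms with $n-1$ variables do not suffice. Related gaps between monotonicity and positive representation appear in logic (Ajtai and Gurevich 1987; Kuperberg 2021). Our use of arcs on a cycle resembles Kuperberg's construction.

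**Local and Global Couplings.** Mester (2013), building on an idea of Lalley, constructed stochastically ordered invariant processes with no invariant monotone coupling. Our lower bounds similarly use couplings that depend on the set of agents observed, and the routing of edges to endpoints in Proposition 1 adapts Lalley's idea. Moving charge out of small sets is familiar from Tseitin's formulas (Tseitin 1968).

**Graph Partitions.** Lovász (2017) studies the linear program in Lemma 2, which we round by the method of Kleinberg and Tardos (2002). The parameter $\operatorname{frag}_k$ is an edge version of fractional fragility (Dvořák and Sereni 2020). Lemma 3 combines sampling by effective resistances (Spielman and Srivastava 2011) with the discrepancy theorem of Kyng, Luh, and Song (2020).

## 6 Conclusion and Future Work

We showed that a team value can be both local and monotonic while being far from every sum of local monotonic terms. The worst-case error is governed by partitions of the agent graph, and exact decomposition under a margin is governed by random partitions.

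Our bounds concern the representation of values, and do not by themselves imply that a learned policy is poor. The constant in Theorem 1 is large. For infinite-range interactions on graphs of exponential growth, with $\gamma$ close to one, Corollary 1 holds but the exact rate is open in general. Proposition 2 suggests studying local architectures that enforce only a shared maximizer.

## Appendix A: Additional Results

This appendix proves four lemmas. The first turns a monotonic payoff into an MAMDP. The others prepare the graph on which the charge will move.

### Realizing a Payoff

**Lemma 1.** *Let $f:\{0,1\}^V\to\mathbb R$ be nondecreasing and $\kappa$-local. There is a deterministic MAMDP on $G$, with $\mathcal A_i=\{0,1\}$ and $|\mathcal S_i|\le C$, whose action-value function $Q$ is the same for all policies, lies in $\mathcal F_n$, and satisfies $Q(s^\circ,a)=cf(a)+\mathrm{const}$ at some state $s^\circ$. The constants $c,C>0$ depend only on $\Delta,\kappa,\gamma$.*

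*Proof.* Write $f=\sum_i\varphi_i$. The state $s_i$ consists of a bit $\sigma_i$ and of bits $m^t_{ij}$ for $0\le t\le\kappa$ and $j\in N^t(i)$. The transitions are
$$\sigma_i'=0,\qquad (m^0_{ii})'=\sigma_ia_i,\qquad (m^{t+1}_{ij})'=m^t_{\ell j},$$
where $\ell=\ell(i,j,t)\in N(i)$ is a fixed agent with $j\in N^t(\ell)$. First give agent $i$ the reward $\varphi_i((m^\kappa_{ij})_j)$.

The rewards at times $0,\dots,\kappa$ depend only on the initial state. At time $\kappa+1$ their sum is $f((\sigma_ia_i)_i)$, and afterwards they are constant. Hence every policy has the action-value function
$$Q^0(s,a)=H(s)+\gamma^{\kappa+1}f((\sigma_ia_i)_i)$$
for a fixed function $H$. All rewards of agent $j$ depend only on the initial $x_{N^\kappa(j)}$. Changing one $x_i$ therefore changes $Q^0$ by at most $A=(\kappa+2)b_\kappa$.

We now apply potential-based shaping (Ng, Harada, and Russell 1999). Let $\nu_i(s_i)$ be the integer whose binary digits are the bits of $s_i$, and let $\Phi(s)=A\sum_i\nu_i(s_i)$. Add $\Phi(s)-\gamma\Phi(s')$ to the reward. The function $\Phi$ is linear in the bits, and each bit of $s'$ is a function of a single $x_\ell$. Regrouping terms gives a reward of the form $\sum_ir_i(s_i,a_i)$, with each $r_i$ bounded in terms of $\Delta$ and $\kappa$. By telescoping, the new action-value function is $Q=Q^0+\Phi$.

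Set $U_i(x_i)=2\nu_i(s_i)+\sigma_ia_i$, and change $x_i$ without lowering $U_i$. If $s_i$ changes, then $\Phi$ rises by at least $A$, so $Q$ does not fall. Otherwise $\sigma_ia_i$ does not fall, and again neither does $Q$. Thus $Q$ is a nondecreasing function of the utilities.

Finally, apply a common increasing affine map to bring the rewards into $[0,1]$, and let $s^\circ$ be any state with all $\sigma_i=1$. ∎

### Demands and Flows

Orient the edges of a graph $\Gamma$ arbitrarily. Put $\omega_{ve}=1$ if $e$ leaves $v$ and $\omega_{ve}=-1$ if $e$ enters $v$, and let $\operatorname{div}\psi(v)=\sum_{e\ni v}\omega_{ve}\psi_e$. We write $\partial S$ for the set of edges with exactly one end in $S$.

**Lemma 2.** *For every $k\ge1$ there are numbers $0\le y_v\le\deg v$, with $\sum_vy_v\ge\operatorname{cut}_k(\Gamma)$, such that for every set $S$ of at most $k$ vertices, some $\psi\in[-1,1]^{E(\Gamma)}$ has $\operatorname{div}\psi=y$ on $S$.*

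*Proof.* Maximize $\sum_vy_v$ over $y\ge0$, subject to $\sum_{v\in S}y_v\le|\partial S|$ for all $|S|\le k$. The singleton constraints give $y_v\le\deg v$. For a given $S$, the constraints on its subsets are the cut conditions for sending $y_v$ units from each $v\in S$ to the complement of $S$ with unit capacities. The max-flow min-cut theorem gives $\psi$. If $S$ contains all vertices, then $y=0$ and we take $\psi=0$.

By duality, $\sum_vy_v=\sum_{|S|\le k}w_S|\partial S|$ for some $w\ge0$ with $\sum_{S\ni v}w_S\ge1$ for all $v$. Draw sets independently with probabilities proportional to $w$, and assign each vertex to the first draw containing it. This gives a $k$-partition. It cuts an edge $e$ with probability
$$\frac{\sum_{S:\,e\in\partial S}w_S}{\sum_{S:\,S\cap e\ne\emptyset}w_S}\le\sum_{S:\,e\in\partial S}w_S.$$
Summing over $e$ gives $\operatorname{cut}_k(\Gamma)\le\sum_vy_v$. ∎

### Making Room for Registers

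Our construction needs several agents for every vertex and edge of the graph that carries the charge. We obtain them by thinning $G$ while preserving its cuts. We use the following result.

**Fact** (Kyng, Luh, and Song 2020, Theorem 1.4). *Let $\xi_e$ be finitely many independent real random variables with finite support, let $u_e$ be real vectors, and put $\tau^2=\|\sum_e\operatorname{Var}(\xi_e)(u_eu_e^\top)^2\|$. Then some outcome satisfies $\|\sum_e(\xi_e-\mathbb E\xi_e)u_eu_e^\top\|\le4\tau$.*

**Lemma 3.** *Every connected loopless multigraph $H$ of maximum degree at most $D$ has a spanning subgraph $H'$ that can be oriented with out-degrees at most $960$ and satisfies $|\partial_{H'}S|\ge|\partial_HS|/(2D)$ for all $S$.*

*Proof.* Let $\chi_e$ be the signed incidence vector of $e$, and let $L=\sum_e\chi_e\chi_e^\top$. Put $w_e=(L^+)^{1/2}\chi_e$ and $\rho_e=\|w_e\|^2$, where $L^+$ is the pseudoinverse. Then $\sum_ew_ew_e^\top$ is an orthogonal projection. For an endpoint $v$ of $e$,
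$$1=\langle w_e,L^{1/2}\mathbf 1_v\rangle^2\le\rho_e\deg v,$$
so $\rho_e\ge1/D$.

For nonempty $S$, the matrix $\sum_{e\subseteq S}w_ew_e^\top$ has norm at most $1$ and rank less than $|S|$. Taking its trace gives $\sum_{e\subseteq S}\rho_e<|S|$. Hence some vertex of $S$ has total $\rho$-weight at most $2$ on its edges inside $S$. Repeatedly remove such a vertex, orienting its remaining edges away from it. Writing $t(e)$ for the tail of $e$, we obtain $\sum_{t(e)=v}\rho_e\le2$ for every $v$.

Let $u_e=w_e\oplus\sqrt{\rho_e}\,\mathbf 1_{t(e)}$, so that $\|u_e\|^2=2\rho_e$. The positive semidefinite matrix $\sum_eu_eu_e^\top$ has diagonal blocks of norms at most $1$ and $2$, so its norm is at most $3$. Put $p_e=\min\{1,384\rho_e\}$. Let $\xi_e$ equal $1/p_e$ with probability $p_e$, and $0$ otherwise. Then $\operatorname{Var}(\xi_e)\|u_e\|^2\le2/384$, so $\tau^2\le1/64$. Fix an outcome with
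$$\Big\|\sum_e(\xi_e-1)u_eu_e^\top\Big\|\le\frac12,$$
and let $H'$ consist of the edges with $\xi_e>0$.

Testing against $L^{1/2}\mathbf 1_S\oplus0$ gives $\sum_{e\in\partial_HS}\xi_e\ge|\partial_HS|/2$. Since $\xi_e\le D$, the cut bound follows. Testing against $0\oplus\mathbf 1_v$ gives $\sum_{t(e)=v}\xi_e\rho_e\le5/2$. Each retained edge contributes at least $1/384$ to this sum, so out-degrees are at most $960$. ∎

**Lemma 4.** *There is an integer $K=K(\Delta)$ such that, if $n>K$, there is a graph $\Gamma$ with all degrees in $\{1,2,3\}$ and with the following properties.*

1. *Each vertex and each edge of $\Gamma$ has a register, which is a set of $21$ agents of $G$. The registers are disjoint.*
2. *For each vertex of $\Gamma$, all agents in its register and in those of its incident edges are within distance $3K$ of one another in $G$.*
3. *For all $k$, $\operatorname{cut}_{Kk}(G)\le2(\Delta K)^2\operatorname{cut}_k(\Gamma)$.*

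*Proof.* Put $M=5\cdot21\cdot960$, $K=(\Delta+1)M$, and $D=\Delta K$. In a rooted spanning tree of $G$, repeatedly detach a minimal descendant subtree with at least $M$ vertices. Such a subtree has at most $\Delta M$ vertices. Merge any final remainder into the last detached subtree. This partitions $V$ into at least two connected clusters, each of size between $M$ and $K$.

Contract the clusters, deleting loops and keeping parallel edges. The resulting multigraph $H$ has degrees at most $D$. Let $H'$ be given by Lemma 3; it is connected by the cut bound.

For each edge $e=uv$ of $H'$, create vertices $(u,e)$ and $(v,e)$ and join them. For each cluster $u$, also join the vertices $(u,\cdot)$ in a path. This defines $\Gamma$. Make $e$ responsible for its two vertices, the edge between them, and the path edges from these vertices to their successors. Place the registers of these at most five objects in the tail cluster of $e$. Each cluster needs at most $M$ agents for this, which proves (1). The registers at $(u,e)$ and its incident edges lie in $u$ or in clusters adjacent to $u$, which proves (2).

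Take a $k$-partition of $\Gamma$ that cuts $m$ edges, and assign each cluster to the block containing the first vertex of its path. This gives a $Kk$-partition of $G$. If it cuts an edge $e=uv$ of $H'$, then $\Gamma$ has a cut edge on the path of $u$, on the path of $v$, or between $(u,e)$ and $(v,e)$. Each edge of $\Gamma$ is charged in this way at most $D$ times, so at most $Dm$ edges of $H'$ are cut. Summing the inequality of Lemma 3 over the blocks shows that at most $2D^2m$ edges of $H$, and hence of $G$, are cut. ∎

## Appendix B: Missing Proofs

We first prove the approximation results, and then the results on exact decomposition.

### Proofs for Approximation

**Proof of Theorem 1(a).** Let $\varphi_{j,t}(x)=\mathbb E_\pi[r_j(x_j(t))\mid x(0)=x]$, so that $Q^\pi=\sum_{j,t}\gamma^t\varphi_{j,t}$. Generate the process with independent randomness for each agent and time. By induction on $t$, the pair $x_j(t)$ is a function of this randomness and of $x_{N^t(j)}$. Hence $\varphi_{j,t}$ depends only on $x_{N^t(j)}$.

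Fix an optimal $k$-partition, and retain the terms whose ball $N^t(j)$ lies inside one block. Their sum has the form $h=\sum_Jh_J(x_J)$, where $J$ ranges over the blocks. Every discarded ball contains both ends of a cut edge, and each edge lies in at most $b_t$ of the balls $N^t(j)$. Thus $0\le Q^\pi-h\le\eta$, where $\eta$ is the claimed bound.

Let $U_i$ be utilities for $Q^\pi$, and define
$$g(x)=\max\{h(x'):U_i(x_i')\le U_i(x_i)\text{ for all }i\}.$$
Since the blocks are disjoint, the maximum splits into a sum of one maximum per block. Each is a nondecreasing function of that block's utilities, so $g\in\mathcal F_k$. Clearly $g\ge h$. Also $g\le Q^\pi$, because $h(x')\le Q^\pi(x')\le Q^\pi(x)$ for every $x'$ in the maximum. Hence $\|Q^\pi-g\|_\infty\le\eta$. The same argument applies to a $\kappa$-local function. ∎

**Proof of Theorem 1(b).** We will take $C\ge K$, so the claim is trivial when $n\le K$. Otherwise, take $\Gamma$ from Lemma 4 and orient it.

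*Step 1: The payoff.* Index the agents in each register by $\mathbb Z_{21}$. A joint action then specifies a set $Z_o\subseteq\mathbb Z_{21}$ for each vertex or edge $o$ of $\Gamma$, consisting of the agents that play $1$. Let $\bar Z_o=Z_o$ if $Z_o$ is nonempty, and $\bar Z_o=\{0\}$ otherwise.

For each nonempty $Z\subseteq\mathbb Z_{21}$, fix a representative $z(Z)\in Z$, with $z(\{t-1,t,t+1\})=t$. Write $\langle t\rangle$ for the integer in $[-10,10]$ congruent to $t$. The *charge* at a vertex $v$ is
$$c_v=\Big\langle\sum_{e\ni v}\omega_{ve}z(\bar Z_e)-z(\bar Z_v)\Big\rangle.$$
Call $v$ *regular* if there are witnesses $t_v\in\mathbb Z_{21}$ and $t_e\in\mathbb Z_{21}$, for $e\ni v$, such that
$$\bar Z_v=\{t_v\},\qquad\bar Z_e\subseteq\{t_e-1,t_e,t_e+1\},\qquad\Big|\Big\langle\sum_{e\ni v}\omega_{ve}t_e-t_v\Big\rangle\Big|\le7.$$
Put $p_v=0$ if $v$ is regular, and $p_v=|\bar Z_v|+\sum_{e\ni v}|\bar Z_e|$ otherwise. Define
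$$f=\sum_v(c_v+40p_v)+7000\cdot\#\{o:Z_o\ne\emptyset\}.$$
Assign the terms of each vertex or edge to an agent in its register. By Lemma 4(2), $f$ becomes $3K$-local after adding a constant and dividing by an absolute constant. Note that $f$ does not depend on $k$.

*Step 2: The payoff is nondecreasing.* Add one element to $Z_o$. This affects $c_v+40p_v$ at no more than two vertices, and each such term lies in $[-10,3370]$. So $f$ changes by less than $14000$ in absolute value. If $Z_o$ was empty, $f$ rises by at least $7000-6760=240$.

Suppose $Z_o$ was nonempty, so that $\bar Z_o$ gains an element. A vertex that is regular afterwards was regular before, with the same witnesses. Hence no $p_v$ falls. If an affected vertex is irregular afterwards, its $p_v$ rises by at least $1$. This pays for the changes in at most two charges, each of size at most $20$.

In the remaining case, $o$ is an edge and both its endpoints are regular afterwards. At either endpoint $v$, both before and after the change,
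$$c_v=\Big\langle\sum_{e\ni v}\omega_{ve}t_e-t_v\Big\rangle+\sum_{e\ni v}\omega_{ve}\langle z(\bar Z_e)-t_e\rangle,$$
because the right side has the correct residue and absolute value at most $7+3$. If the representative of $\bar Z_o$ moves from $z$ to $z'$, then $c_v$ changes by $\omega_{vo}\langle z'-z\rangle$. The two endpoints have opposite signs, so $f$ is unchanged.

*Step 3: Two random joint actions.* Fix $k$, and take $y$ from Lemma 2 for $\Gamma$, so that $0\le y_v\le3$. Let the $\theta_e$ be independent and uniform on $\mathbb R/21\mathbb Z$. Define joint actions by
$$X(\theta):\quad Z_e=\{\lfloor\theta_e\rfloor\},\qquad Z_v=\{\lfloor\operatorname{div}\theta(v)-y_v\rfloor\},$$
$$Y(\theta):\quad Z_e=\lfloor\theta_e\rfloor+\{-1,0,1\},\qquad Z_v=\{\lfloor\operatorname{div}\theta(v)\rfloor\}.$$
Agents outside the registers play $0$.

Write $\operatorname{fr}$ for the fractional part, and let $\ell_v=\operatorname{div}\theta(v)-y_v$. Then
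$$\sum_{e\ni v}\omega_{ve}\lfloor\theta_e\rfloor-\lfloor\ell_v\rfloor\equiv y_v+\operatorname{fr}(\ell_v)-\sum_{e\ni v}\omega_{ve}\operatorname{fr}(\theta_e)\pmod{21}.$$
The right side is an integer of absolute value at most $7$. So in $X$, every vertex is regular and $c_v$ equals the right side. Since $v$ has an incident edge, $\ell_v$ is uniform, and
$$\mathbb E\,c_v(X)=y_v+\frac12-\frac12\sum_{e\ni v}\omega_{ve}.$$
The same computation applies to $Y$, with $0$ in place of $y_v$. All registers are nonempty in both joint actions. Therefore
$$\mathbb Ef(X)-\mathbb Ef(Y)=\sum_vy_v\ge\operatorname{cut}_k(\Gamma).\tag{1}$$

*Step 4: Small mixers prefer $Y$.* Let $h$ be nondecreasing and depend only on a set $B$ of at most $k$ agents. Let $S$ be the set of vertices of $\Gamma$ whose own registers meet $B$. Since $|S|\le k$, there is $\psi\in[-1,1]^{E(\Gamma)}$ with $\operatorname{div}\psi=y$ on $S$.

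The joint actions $X(\theta+\psi)$ and $Y(\theta)$ agree on the registers of the vertices in $S$. On every edge register, the set of the former is contained in that of the latter. Hence $h(X(\theta+\psi))\le h(Y(\theta))$. As $\theta+\psi$ has the same law as $\theta$,
$$\mathbb Eh(X)\le\mathbb Eh(Y).\tag{2}$$

*Step 5: Arbitrary utilities.* Let $g\in\mathcal F_k$ and $\eta=\|f-g\|_\infty$. Let $T$ be the set of agents for which the utilities of $g$ have $U_i(1)<U_i(0)$, and let $T_0$ consist of those members of $T$ that lie in registers.

Form $T'$ by choosing one agent of $T_0$ from each register that meets $T_0$. By Step 2,
$$f(\mathbf 1_{T'})-f(\mathbf 0)\ge240|T'|\ge2|T_0|,$$
whereas $g(\mathbf 1_{T'})\le g(\mathbf 0)$. Thus $|T_0|\le\eta$.

Obtain $g^0$ from $g$ by fixing the coordinates in $T$ to $0$. It is a sum of nondecreasing functions of at most $k$ agents each, and
$$\|f-g^0\|_\infty\le\eta+14000|T_0|\le14001\,\eta.$$
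By (2), $\mathbb Eg^0(X)\le\mathbb Eg^0(Y)$. Together with (1) and Lemma 4(3), this gives
$$28002\,\eta\ge\operatorname{cut}_k(\Gamma)\ge\frac{\operatorname{cut}_{Kk}(G)}{2(\Delta K)^2}.$$

Finally, apply Lemma 1 to the rescaled $f$. Restricting a member of $\mathcal F_k$ to the state $s^\circ$ gives a member of $\mathcal F_k$ on $\{0,1\}^V$. Hence $\operatorname{err}_k(Q)\ge c\operatorname{err}_k(f)$ for some $c=c(\Delta,\gamma)>0$. Since $\operatorname{cut}_k$ is nonincreasing in $k$, a large enough $C$ completes the proof. ∎

**Proof of Corollary 1.** Necessity follows from Theorem 1(b). Sufficiency follows from Theorem 1(a), the bound $b_t\le(\Delta+1)^t$, and dominated convergence.

In a $d$-dimensional grid, $|\partial S|=\Omega(|S|^{1-1/d})$ for $1\le|S|\le n/2$ (Bollobás and Leader 1991). Summing over blocks, and comparing with a partition into cubes, gives $\operatorname{cut}_k=\Theta(nk^{-1/d})$ for $k\le n/2$. On expanders, $\operatorname{cut}_k=\Theta(n)$ for $k\le n/2$, and the upper bound in Theorem 1(a) is at most $n/(1-\gamma)$. ∎

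**Proof of Proposition 1.** All implied constants depend only on $\Delta$. Put $m=\operatorname{cut}_k(G)\le\Delta n$, and take $c$ small enough that $(1-p)^\Delta\ge1/2$. Take $y$ from Lemma 2 for $G$. For $A\subseteq V$, let $D_Ah=\mathbb E[h(S\cup A)-h(S)]$, and define
$$\Lambda(h)=\sum_{e\in E}D_eh-\sum_{v\in V}\frac{\deg v+y_v}{2}D_{\{v\}}h.$$

Suppose $h$ is nondecreasing and depends only on a set $B$ with $|B|\le k$. Choose $\psi\in[-1,1]^E$ with $\operatorname{div}\psi=y$ on $B$. By monotonicity,
$$D_eh\ge\sum_{v\in e}\frac{1+\omega_{ve}\psi_e}{2}D_{\{v\}}h.$$
Summing over $e$, and using $D_{\{v\}}h=0$ for $v\notin B$, gives $\Lambda(h)\ge0$.

For any $h$, we have $D_Ah=\mathbb E[(p^{-|A|}\mathbf 1\{A\subseteq S\}-1)h]$. As $A$ ranges over vertices and edges, these $O(n)$ multipliers are centered and have variance at most $p^{-2}$. Each is independent of all but $O(1)$ others. By Cauchy–Schwarz,
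$$|\Lambda(h)|=O(\sqrt n/p)\,\|h\|_2.\tag{3}$$

Let $T$ be the set of agents for which the utilities of $g$ have $U_i(1)<U_i(0)$. Let $\bar f$ and $\bar g$ be the averages of $f_0$ and $g$ over the coordinates in $T$. Then $\bar g$ is a sum of nondecreasing functions of at most $k$ agents each, so $\Lambda(\bar g)\ge0$.

For a vertex or edge $A$, we have $D_A\bar f=D_{A\setminus T}f_0=O(1)$. If $A$ avoids $T$, this quantity is $1+O(p)$, because adding $A$ raises $f_0$ by exactly $1$ whenever $S$ avoids $A$ and its neighbors. Hence
$$\Lambda(\bar f)\le-m/2+O(pn+|T|).$$

If $|T|\le c'm$ for a small constant $c'$, and $c$ is small, then $\Lambda(\bar g-\bar f)\ge m/4$. By (3), $\|g-f_0\|_2\ge\|\bar g-\bar f\|_2=\Omega(pm/\sqrt n)$.

Suppose instead that $|T|>c'm$. For each $i\in T$, changing $x_i$ from $0$ to $1$ raises $f_0-g$ on average by at least $(1-p)^\Delta\ge1/2$. Bessel's inequality for the standardized coordinates gives $\|f_0-g\|_2^2\ge p(1-p)|T|/4=\Omega(pm)$, which is $\Omega(p^2m^2/n)$. ∎

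### Proofs for Exact Decomposition

**Proof of Theorem 2(a).** The function $f$ depends on $x_i$ only through its utility. Substitute a fixed representative of each utility level into every $\varphi_j$. We may then identify $x_i$ with the rank $0,1,2,\dots$ of its level.

Let $b=b_\kappa$, and draw a random $k$-partition attaining $\operatorname{frag}_k(G)$. Call $i$ *split* if $N^\kappa(i)$ is not contained in one block. This ball has a spanning tree with fewer than $b$ edges, so $i$ is split with probability $p_i\le\varepsilon/(2b)\le1/2$. Put $\varepsilon_i=p_i|N^\kappa(i)|/(1-p_i)\le\varepsilon$. For each block $J$, define
$$g_J(x)=\sum_{j\in J}\varphi_j(x)+\sum_{i\text{ split}}|N^\kappa(i)\cap J|\,x_i-\sum_{i\in J\text{ not split}}\varepsilon_ix_i.$$
This function depends only on $\bigcup_{j\in J}N^\kappa(j)$, which contains at most $bk$ agents.

Raise $x_i$ by one. Only the $\varphi_j$ with $j\in N^\kappa(i)$ change, and each falls by at most $1$. There are three cases.

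- If $i$ is split, the second sum covers these losses.
- If $i$ is not split and $i\in J$, the first sum changes exactly as $f$ does, so it rises by at least $\varepsilon\ge\varepsilon_i$.
- If $i$ is not split and $i\notin J$, nothing changes.

So $g_J$ is nondecreasing. Averaging over the finitely many partitions gives
$$\mathbb E\sum_Jg_J=f+\sum_i\big(p_i|N^\kappa(i)|-(1-p_i)\varepsilon_i\big)x_i=f.\qquad∎$$

**Proof of Theorem 2(b).** Write $f_\varepsilon=\sum_Bg_B$ as in Definition 1. Since $f_\varepsilon(\{v\})>f_\varepsilon(\emptyset)$, every utility has $U_v(1)>U_v(0)$. Thus each $g_B$ is nondecreasing on $\{0,1\}^V$. Normalize $g_B(\emptyset)=0$, and put $W_B(v)=g_B(\{v\})$. This is nonnegative and vanishes for $v\notin B$. For every vertex $v$ and edge $uv$,
$$\sum_BW_B(v)=1+\varepsilon,\qquad\sum_B\max\{W_B(u),W_B(v)\}\le f_\varepsilon(\{u,v\})=1+2\varepsilon.$$
It follows that $\sum_B\min\{W_B(u),W_B(v)\}\ge1$.

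Draw independent pairs $(B,t)$, with $B$ uniform among the sets of size at most $k$ and $t$ uniform on $[0,1+\varepsilon]$. Assign $v$ to the first draw with $t<W_B(v)$. This gives a $k$-partition that cuts $uv$ with probability
$$1-\frac{\sum_B\min\{W_B(u),W_B(v)\}}{\sum_B\max\{W_B(u),W_B(v)\}}\le2\varepsilon.$$
If $\varepsilon=0$, almost surely no edge is cut. Since $G$ is connected, $k\ge n$. ∎

**Proof of Corollary 2.** Apply Lemma 1 to $f_0/(\Delta+1)$ with $\kappa=1$. In that construction, $s_j(t)$ depends only on the initial $x_{N(j)}$, at every time $t$. Under a decentralized policy, the partial $Q$-function of $r_i'$ therefore depends on at most $(\Delta+1)k$ agents. Each block sum depends on at most $(\Delta+1)km$ agents.

By assumption, the block sums are nondecreasing functions of common utilities. Fixing their irrelevant arguments shows that $Q\in\mathcal F_{(\Delta+1)km}$. Restricting to $s^\circ$ gives $f_0\in\mathcal F_{(\Delta+1)km}$, and Theorem 2(b) applies. ∎

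**Proof of Proposition 2.** We telescope over the agents, as in the advantage decomposition of Kuba et al. (2022). Number the agents $1,\dots,n$. Let $a_i^*=a_i^*(s_i)$ maximize $U_i(s_i,\cdot)$, and put $a^{(i)}=(a_1,\dots,a_i,a_{i+1}^*,\dots,a_n^*)$. Define
$$Q_i'(s,a)=\varphi_i(s,a^*)+Q^\pi(s,a^{(i)})-Q^\pi(s,a^{(i-1)}).$$
These functions sum to $Q^\pi$. The difference in the definition is nonpositive and vanishes at $a=a^*$. Hence $a^*$ maximizes every $Q_i'(s,\cdot)$, which gives the claimed identity. Only the terms $\varphi_j$ with $j\in N^\kappa(i)$ contribute to the difference, so $Q_i'$ depends only on $N^{2\kappa}(i)$.

Set $r_i'(s,a)=Q_i'(s,a)-\gamma\,\mathbb E_\pi[Q_i'(s',a')\mid s,a]$. Since $\pi$ is decentralized, $r_i'$ depends only on $N^{2\kappa+1}(i)$. The Bellman equation for $Q^\pi$ gives $\sum_ir_i'=r$. Finally, $Q_i'$ solves the Bellman equation for $r_i'$ under $\pi$, so it is the partial $Q$-function of $r_i'$. ∎
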